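# A Short Proof of the Limit Theorems for Extreme CoVaR and CoES

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoVaR and CoES measure the loss of one institution when the financial system is in distress. Zhong and Hou (2025) estimate both at extreme levels by nonparametric extrapolation, and state joint limit theorems with normalization $k^{3/2}/n$. We give one elementary argument for all of their estimators. After conditioning on order statistics, the errors reduce to a beta variable and sums of independent variables, and Chebyshev's inequality suffices. The statement needs care: one of its hypotheses is never satisfied, and the stated Gaussian limit is always zero. We remove that hypothesis and show that the stated conclusion holds exactly when an explicit deterministic bias is negligible. The same computation yields normal limits at the rate $k/\sqrt n$.

## 1 Introduction

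A measure of systemic risk describes the loss $X$ of an institution when the loss $Y$ of the system is large. A standard choice is the CoVaR of Adrian and Brunnermeier (2016). Let $(X,Y)$ have a continuous distribution function, and put $\mathrm{VaR}_Y(\tau)=\inf\{y:F_Y(y)\ge\tau\}$. In the version of Girardi and Ergün (2013), $\mathrm{CoVaR}(\tau)$ solves

$$
\mathbb P\big(X\ge \mathrm{CoVaR}(\tau)\mid Y\ge \mathrm{VaR}_Y(\tau)\big)=1-\tau. \tag{1.1}
$$

The associated expected shortfall is

$$
\mathrm{CoES}(\tau)=\mathbb E\big[X\mid X\ge \mathrm{CoVaR}(\tau),\ Y\ge \mathrm{VaR}_Y(\tau)\big]. \tag{1.2}
$$

At extreme levels these quantities must be extrapolated. Cai et al. (2015) did this for the marginal expected shortfall under tail dependence. Nolde et al. (2022) wrote CoVaR as a marginal quantile by means of an adjustment factor, which they estimated from a parametric tail copula. Zhong and Hou (2025), henceforth ZH, gave nonparametric estimators of both CoVaR and CoES. Their main results, Theorems 2.1 and 2.2, are the subject of this paper. Zhong (2026) and Wang et al. (2026) study the asymptotically independent case.

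ZH reach their theorems through properties of the adjustment factor and separate limit results for the intermediate estimators, expressed by a two-parameter Wiener process. Their proofs are in a supplement that we have not seen, so this description rests on their main text. The companion argument of Zhong (2026) starts from a limit theorem for a tail empirical process. We know of no other proof.

Our argument uses no limit theorem for processes and none of the auxiliary results of ZH. Every estimator is built from the $m$-th largest $X$ among the observations with the largest values of $Y$, where $m=\lceil k^2/n\rceil$. After a probability integral transform, this statistic has an exact beta law. A single deterministic lemma undoes the transform, for the estimator and for its target alike.

The hypotheses of ZH include an inequality that no tail copula satisfies. Their theorems, as printed, therefore follow in one line (Proposition 2.1). The substantive question is whether the conclusions survive when that inequality is deleted. Theorem 2.1 answers it with a necessary and sufficient condition, and an example shows that the condition is not automatic. Theorem 2.2 identifies the actual random fluctuations.

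Several ingredients are borrowed. Conditioning on an order statistic is classical in the theory of concomitants; see Yang (1977), Kaufmann and Reiss (1992) and Nagaraja and David (1994). Controlling a conditional mean by integrating a weighted bound on the tail copula follows Cai et al. (2015). A rate condition near the axis, similar to our (2.9), is Assumption 8 of Wang et al. (2026).

Section 2 gives the framework, the estimators and the results. Section 3 works out an example, and Section 4 concludes. The main proofs are in the Appendix.

## 2 Methodologies

Let $(X_\ell,Y_\ell)$, $\ell\le n$, be independent copies of $(X,Y)$. Put $U=\overline F_X(X)$ and $V=\overline F_Y(Y)$, where $\overline F=1-F$. These variables are uniform, and we write $C$ for their joint distribution function. We assume that the tail copula

$$
R(x,y)=\lim_{t\to\infty}t\,C(x/t,y/t)
$$

exists, and denote its partial derivatives by $R_1,R_2$. By definition, $R$ is nondecreasing in each argument, homogeneous of order one, and satisfies $0\le R(x,y)\le x\wedge y$.

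Let $k=k(n)$ be an integer sequence with $k\to\infty$ and $k/n\to0$. Let $\tau_n'<1$ be such that $n(1-\tau_n')$ is bounded. Write

$$
p=\frac kn,\qquad q=1-\tau_n',\qquad d_n=\frac pq,\qquad m=\Big\lceil\frac{k^2}n\Big\rceil,\qquad r_n=\frac{k^{3/2}}n,
$$

and let $Q(t)=\mathrm{VaR}_X(1-1/t)$.

**Assumption 2.1.** There is $\gamma\in(0,1)$ for which the following hold.

(a) $R(\cdot,1)$ is continuously differentiable on a right neighbourhood of $0$, and $c:=R_1(0,1)>0$.

(b) For some $\alpha>1$ and $\beta>\gamma$, as $t\to\infty$,

$$
\sup_{x>0}\frac{|t\,C(x/t,1/t)-R(x,1)|}{x^\beta\wedge1}=O(t^{-\alpha}).
$$

(c) $F_X$ is eventually strictly increasing. There is a function $A$ of eventually constant sign, regularly varying with index $\rho<0$, such that $\sqrt k\,A(n/k)=O(1)$ and

$$
\lim_{t\to\infty}\frac{Q(tx)/Q(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}{\rho},\qquad x>0.
$$

(d) $k^2/n\to\infty$, and $k=O(n^\iota)$ for some $\iota<\frac{2(\alpha+\beta)}{2(\alpha+\beta)+1}$.

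(e) $k^{-1/2}\log d_n\to0$ and $p\log d_n\to0$.

These conditions follow from Assumptions 2.1 and 2.2 of ZH. We need no joint density, and we use (b) only at $y=1$. In (d), ZH write $k=O(n^\iota)$ with $\iota>2/3$ and also use this as a lower bound, to obtain $m>1$. Our lower bound is weaker than $k\asymp n^\iota$. When $nq$ has a positive limit, (e) follows from (d).

The omission that matters is the requirement $R_2(0,1)>0$ in their Assumption 2.1(a).

**Proposition 2.1.** *Every tail copula satisfies $R_2(0,1)=0$. Consequently Theorems 2.1 and 2.2 of ZH, with their hypotheses as printed, hold vacuously.*

*Proof.* $R(0,y)=0$ for every $y$. ∎

Nothing below relies on this vacuity. Section 3 exhibits a model satisfying Assumption 2.1.

### 2.1 On the adjustment factor

By (a), $R(\cdot,1)$ has a continuously differentiable inverse $\psi$ near $0$, with $\psi(0)=0$ and $\psi'(0)=1/c$. The number $\psi(1-\tau)$ is the approximate adjustment factor $\eta_\tau^*$ of Nolde et al. (2022). Extrapolation treats $\psi$ as linear, and we measure the error by

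$$
b(w)=\log\frac{c\,\psi(w)}{w}.
$$

The ratio $R(x,1)/x=R(1,1/x)$ is nonincreasing in $x$ and tends to $c$ as $x\downarrow0$. Also $wb'(w)=w\psi'(w)/\psi(w)-1$. Hence, near $0$,

$$
b\ge0,\qquad b\text{ is nondecreasing},\qquad b(0+)=0,\qquad \lim_{w\downarrow0}wb'(w)=0. \tag{2.1}
$$

### 2.2 Extrapolative estimators

We recall the estimators of ZH. Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics, with the same notation for other variables, and let $R_\ell^X,R_\ell^Y$ be the ranks. The Hill (1975) estimator is

$$
\hat\gamma=\frac1k\sum_{\ell=1}^k\log\frac{X_{n-\ell+1,n}}{X_{n-k,n}}.
$$

For $i=1,2$, put $\hat\eta^{(i)}=\inf\{\eta\in(0,1):\widehat R^{(i)}(\eta,1)\ge p\}$, where

$$
\begin{aligned}
\widehat R^{(1)}(x,y)&=\frac1k\sum_{\ell=1}^n I\big(R_\ell^X\ge n-kx,\ R_\ell^Y\ge n-ky\big),\\
\widehat R^{(2)}(x,y)&=\frac1k\sum_{\ell=1}^n I\big(R_\ell^X\ge n+\tfrac12-kx,\ R_\ell^Y\ge n+\tfrac12-ky\big).
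\end{aligned}\tag{2.2}
$$

The estimators at the intermediate level $1-p$ are

$$
\begin{aligned}
\widehat{\mathrm{CoVaR}}&=\sup\Big\{s>0:\ \frac1n\sum_{\ell=1}^n I(X_\ell\ge s,\ Y_\ell\ge Y_{n-k,n})\ge p^2\Big\},\\
\widehat{\mathrm{CoES}}&=\frac n{k^2}\sum_{\ell=1}^n X_\ell\, I\big(X_\ell\ge\widehat{\mathrm{CoVaR}},\ Y_\ell\ge Y_{n-k,n}\big).
\end{aligned}\tag{2.3}
$$

The extrapolations to the level $\tau_n'$ are

$$
\widetilde{\mathrm{CoVaR}}^{(i)}=d_n^{2\hat\gamma}\,(\hat\eta^{(i)})^{-\hat\gamma}X_{n-k,n}\quad(i=1,2),\qquad
\widetilde{\mathrm{CoVaR}}^{(3)}=d_n^{2\hat\gamma}\,\widehat{\mathrm{CoVaR}}, \tag{2.4}
$$

$$
\widetilde{\mathrm{CoES}}^{(i)}=\frac{\widetilde{\mathrm{CoVaR}}^{(i)}}{1-\hat\gamma}\quad(i=1,2,3),\qquad
\widetilde{\mathrm{CoES}}^{(4)}=d_n^{2\hat\gamma}\,\widehat{\mathrm{CoES}}. \tag{2.5}
$$

### 2.3 Asymptotic results

Let $(i,i')$ be one of $(1,1)$, $(2,2)$, $(3,3)$ or, when $\gamma<1/2$, $(3,4)$. Define

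$$
E_n^{(i,i')}=\bigg(\frac{\widetilde{\mathrm{CoVaR}}^{(i)}}{\mathrm{CoVaR}(\tau_n')}-1,\ \frac{\widetilde{\mathrm{CoES}}^{(i')}}{\mathrm{CoES}(\tau_n')}-1\bigg)^{\!\top}. \tag{2.6}
$$

The conclusion of Theorems 2.1 and 2.2 of ZH is

$$
r_nE_n^{(i,i')}\xrightarrow{d}(1,e)^\top\,\gamma\,R_2(0,1)\,W_R(\infty,1), \tag{2.7}
$$

where $W_R(\infty,1)$ is a centred Gaussian variable, $e=2$ for the pair $(3,4)$, and $e=1$ otherwise. By Proposition 2.1, (2.7) says that $r_nE_n^{(i,i')}\to0$ in probability.

**Theorem 2.1.** *Under Assumption 2.1, the following hold for each of the pairs $(i,i')$ above.*

*(i) As $n\to\infty$,*

$$
r_n\log\frac{\widetilde{\mathrm{CoVaR}}^{(i)}}{\mathrm{CoVaR}(\tau_n')}+\gamma\, r_n\{b(p)-b(q)\}\xrightarrow{\ \mathbb P\ }0. \tag{2.8}
$$

*(ii) The conclusion (2.7) holds if*

$$
r_n\,b(p)\to0. \tag{2.9}
$$

*(iii) Conversely, if $k\asymp n^\iota$ with $\iota>2/3$, then (2.7) implies (2.9).*

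Thus, in the range of $k$ considered by ZH, the theorem covers every model for which their conclusion is true under their remaining assumptions. Condition (2.9) is equivalent to $\sqrt k\,(\eta^*_{1-p}-p/c)\to0$. For instance, it holds if $R(x,1)=cx+O(x^2)$ and $k=o(n^{4/5})$.

Part (i) shows that the normalization $r_n$ detects only bias. The random error appears at the rate $\sqrt m\sim k/\sqrt n$. To state this, put

$$
\kappa=\alpha+\beta-1,\qquad \varepsilon_n=p^\kappa+k^{-1/2}\log d_n .
$$

**Theorem 2.2.** *Suppose Assumption 2.1 holds and $\sqrt m\,\{b(p)+\varepsilon_n\}\to0$. Let $N_1,N_2$ be independent standard normal variables. Then*

$$
\sqrt m\,E_n^{(i,i)}\xrightarrow{d}(1,1)^\top\gamma\sqrt{1-c}\,N_1\quad(i=1,2),\qquad
\sqrt m\,E_n^{(3,3)}\xrightarrow{d}(1,1)^\top\gamma N_1 .
$$

*If $\gamma<1/2$, then also*

$$
\sqrt m\,E_n^{(3,4)}\xrightarrow{d}\gamma\Big(N_1,\ N_1+\frac{N_2}{\sqrt{1-2\gamma}}\Big)^{\!\top}.
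$$

Since $0<c\le1$, the estimators based on the adjustment factor have the smaller asymptotic variance. Their limit is degenerate when $c=1$.

## 3 A Worked Example

We use the copula of the third simulation model of ZH, with different margins. Let

$$
C(u,v)=(u^{-2}+v^{-2}-1)^{-1/2},\qquad X=U^{-1/3}(1-U^4),\qquad Y=1/V.
$$

Take $q=1/n$ and $k=\lfloor n^\iota\rfloor$ with $2/3<\iota<8/9$. We check that all assumptions of ZH hold except $R_2(0,1)>0$.

The pair $(X,Y)$ has a positive density on its support, and $X$ is unbounded. The tail copula is $R(x,y)=(x^{-2}+y^{-2})^{-1/2}$. It is continuously differentiable near $(0,1)$, with $c=1$.

Let $y\in[1/2,2]$. For $x\le t$,

$$
t\,C(x/t,y/t)=R(x,y)\{1-R(x,y)^2/t^2\}^{-1/2}=R(x,y)+O\big(t^{-2}(x^3\wedge1)\big).
$$

For $x>t$, the left side is $y=R(x,y)+O(t^{-2})$. So (b) holds uniformly in $y$ with $\alpha=2$ and $\beta=3$, and the upper bound in (d) is $10/11$.

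Since $Q(t)=t^{1/3}(1-t^{-4})$, condition (c) holds with $\gamma=1/3$, $\rho=-4$ and $A(t)=4t^{-4}$. Indeed, $\sqrt k\,A(n/k)\to0$ for $\iota<8/9$. Condition (e) holds because $d_n=k$.

Here $\psi(w)=w/\sqrt{1-w^2}$, so $b(w)\sim w^2/2$. Therefore $b(q)=o(b(p))$ and

$$
r_nb(p)\sim\tfrac12\,n^{7\iota/2-3}.
$$

By Theorem 2.1 there are three regimes.

- For $\iota<6/7$, the conclusion (2.7) holds. Theorem 2.2 also applies when $\iota<5/6$.
- For $\iota=6/7$, the first coordinate of $r_nE_n^{(i,i')}$ tends in probability to $-1/6$.
- For $6/7<\iota<8/9$, that coordinate tends in probability to $-\infty$.

So deleting $R_2(0,1)>0$ without adding (2.9) would make the theorems of ZH false.

## 4 Conclusion

The extrapolative estimators of extreme CoVaR and CoES can be analysed through exact conditional laws and one deterministic inversion. This proves the limit relation of ZH wherever it is valid in their framework. It also shows that the effective sample size is $k^2/n$, and that the departure of the adjustment factor from linearity causes a bias which must be controlled separately.

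## Appendix: Proofs

Assumption 2.1 is in force throughout. Ties have probability zero and are ignored. A $\mathrm{Beta}(s,t)$ variable has mean $s/(s+t)$ and variance at most $s/(s+t)^2$. By Chebyshev's inequality,

$$
\mathrm{Beta}(s,t)=\frac s{s+t}\{1+O_{\mathbb P}(s^{-1/2})\}. \tag{A.1}
$$

### A.1 Auxiliary lemmas

The first lemma is standard. It allows us to treat the tail of $X$ as exactly Pareto.

**Lemma A.1.** *There is $a>0$ such that, uniformly over $x$ with $\overline F_X(x)\le2p$,*

$$
x=a\,\overline F_X(x)^{-\gamma}\{1+O(k^{-1/2})\}. \tag{A.2}
$$

*Moreover, $X_{n-k,n}=ap^{-\gamma}\{1+O_{\mathbb P}(k^{-1/2})\}$ and $\hat\gamma=\gamma+O_{\mathbb P}(k^{-1/2})$.*

*Proof.* We use Theorem B.2.2 of de Haan and Ferreira (2006). It states that if $f$ is measurable, $g>0$, $\rho<0$ and $\{f(tx)-f(t)\}/g(t)\to(x^\rho-1)/\rho$ for all $x>0$, then $f(\infty)$ is finite and $\{f(\infty)-f(t)\}/g(t)\to-1/\rho$.

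By (c), this applies to $f(t)=\pm t^{-\gamma}Q(t)$ and $g=|fA|$. It gives $at^\gamma/Q(t)=1+O(|A(t)|)$ for some $a$, necessarily positive. Regular variation with negative index gives $\sup_{t\ge1/(2p)}|A(t)|=O(|A(1/p)|)=O(k^{-1/2})$. Since $x=Q(1/\overline F_X(x))$ for large $x$, (A.2) follows.

By (A.1), $U_{k+1,n}=p\{1+O_{\mathbb P}(k^{-1/2})\}$. So (A.2) gives the claim on $X_{n-k,n}$, and also

$$
\hat\gamma=\frac\gamma k\sum_{\ell=1}^k\log\frac{U_{k+1,n}}{U_{\ell,n}}+O_{\mathbb P}(k^{-1/2}).
$$

The sum has the law of a sum of $k$ independent standard exponential variables. Chebyshev's inequality finishes the proof. ∎

For $C(u,v)>0$, let $S_{u,v}$ have the law of $U/u$ given $\{U\le u,V\le v\}$. Its distribution function is $H(s)=C(su,v)/C(u,v)$, $0\le s\le1$.

**Lemma A.2.** *As $v\downarrow0$, uniformly over $u$ such that $w:=C(u,v)/v\in[v/2,2v]$,*

$$
\log(cu)=\log(vw)+b(w)+O(v^\kappa), \tag{A.3}
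$$

$$
\mathbb E\,S_{u,v}^{-\gamma}=\frac1{1-\gamma}+O\big(b(w)+v^\kappa\big). \tag{A.4}
$$

*Also, $\mathbb E\,S_{u,v}^{-\theta}\to1/(1-\theta)$ for each $\theta\in(0,1)$.*

*Proof.* Put $x=u/v$. Condition (b) with $t=1/v$ gives $R(x,1)=w+O(v^\alpha)=O(v)$. By (a) and monotonicity, $x\to0$ and then $x=O(v)$. Using (b) again, uniformly in $0<s\le1$,

$$
H(s)=\frac{R(sx,1)}w+O(v^\kappa s^\beta). \tag{A.5}
$$

At $s=1$ this reads $R(x,1)=w\{1+O(v^\kappa)\}$. Since $\psi$ is Lipschitz near $0$ and $\psi(w)\asymp w$, we obtain $x=\psi(w)\{1+O(v^\kappa)\}$. This is (A.3).

Because $R(x,1)/x$ is nonincreasing with limit $c$ at $0$, we have $sR(x,1)\le R(sx,1)\le csx$. After division by $w$, both bounds equal $s\{1+O(b(w)+v^\kappa)\}$. So (A.5) gives

$$
|H(s)-s|=O\big(b(w)+v^\kappa\big)\,s^{\beta\wedge1}.
$$

Now use the identity

$$
\mathbb E\,S_{u,v}^{-\theta}=1+\theta\int_0^1s^{-\theta-1}H(s)\,ds .
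$$

Taking $\theta=\gamma<\beta\wedge1$ gives (A.4). The last claim follows by dominated convergence, since $H(s)\le su/(vw)\le2s/c$ for small $v$. ∎

Fix $j\in\{k,k+1\}$ and put $\hat v=V_{j+1,n}$. Among the $j$ observations with $V_\ell<\hat v$, let $\hat u$ be the $m$-th smallest $U_\ell$. Define

$$
\hat w=\frac{C(\hat u,\hat v)}{\hat v},\qquad B=\#\{\ell:U_\ell\le\hat u,\ V_\ell>\hat v\},\qquad K=\#\{\ell:U_\ell\le\hat u\}.
$$

Then $K-m-B\in\{0,1\}$. Let $S_1,\dots,S_{m-1}$ be the ratios $U_\ell/\hat u$ with $U_\ell<\hat u$ and $V_\ell<\hat v$, listed in the order of their indices.

**Lemma A.3.** *The variable $\hat w$ is $\mathrm{Beta}(m,j+1-m)$. Given $(\hat u,\hat v)$, the count $B$ is binomial with $n-j-1$ trials and success probability $(\hat u-\hat v\hat w)/(1-\hat v)$, and $S_1,\dots,S_{m-1}$ are independent copies of $S_{\hat u,\hat v}$.*

*Proof.* Fix the index $h$ at which $\hat v$ is attained and the set $J$ of indices with $V_\ell<\hat v$. Given $V_h=v$, this configuration is the product event

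$$
\{V_\ell<v\text{ for }\ell\in J\}\cap\{V_\ell>v\text{ for }\ell\notin J\cup\{h\}\}.
$$

Conditioning on it keeps the pairs $(U_\ell,V_\ell)$, $\ell\ne h$, independent. Those in $J$ have the law of $(U,V)$ given $V<v$, and the others have the law of $(U,V)$ given $V>v$.

The $U_\ell$ with $\ell\in J$ therefore have the continuous distribution function $G=C(\cdot,v)/v$. Hence $\hat w=G(\hat u)$ is the $m$-th smallest of $j$ independent uniform variables.

The observations outside $J\cup\{h\}$ are conditionally independent of $\hat u$. Each satisfies $U_\ell\le u$ with probability $\{u-C(u,v)\}/(1-v)$, which gives the law of $B$.

The same product-event argument, applied to $(U_\ell)_{\ell\in J}$ and their $m$-th smallest value, gives the law of the $S_\ell$. None of these laws depends on the configuration. ∎

### A.2 Proof of Theorem 2.1

Write $\Delta$ for any term of the form $o_{\mathbb P}(m^{-1/2})+O_{\mathbb P}(\varepsilon_n)$. Let $L_i$ and $M_i$ be the logarithms of $\widetilde{\mathrm{CoVaR}}^{(i)}/\mathrm{CoVaR}(\tau_n')$ and $\widetilde{\mathrm{CoES}}^{(i)}/\mathrm{CoES}(\tau_n')$, respectively.

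*Step 1: the targets.* By (1.1), $u=\overline F_X(\mathrm{CoVaR}(\tau_n'))$ satisfies $C(u,q)=q^2$. Apply Lemma A.2 with $v=w=q$, and then (A.2). Since $q\le p$ eventually,

$$
\log\mathrm{CoVaR}(\tau_n')=\log a-\gamma\log(q^2/c)-\gamma b(q)+O(\varepsilon_n), \tag{A.6}
$$

$$
\frac{\mathrm{CoES}(\tau_n')}{\mathrm{CoVaR}(\tau_n')}=\mathbb E\,S_{u,q}^{-\gamma}\,\{1+O(k^{-1/2})\}=\frac1{1-\gamma}+O\big(b(p)+\varepsilon_n\big). \tag{A.7}
$$

*Step 2: the selected observation and its rank.* By (A.1) and Lemma A.3,

$$
\hat v=p\{1+O_{\mathbb P}(k^{-1/2})\},\qquad Z_1:=\sqrt m\,(\hat w/p-1)=O_{\mathbb P}(1).
$$

So Lemma A.2 applies at $(\hat u,\hat v)$ with probability tending to one. By (2.1) and the mean value theorem, $b(\hat w)=b(p)+o_{\mathbb P}(m^{-1/2})$. As $m/k\to0$, (A.3) becomes

$$
\log(c\hat u/p^2)=b(p)+Z_1/\sqrt m+\Delta. \tag{A.8}
$$

In particular, $n\hat u/m\to1/c$ in probability.

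We also have $n\hat v\hat w=m+\sqrt m\,Z_1+o_{\mathbb P}(\sqrt m)$ and $(n-j-1)/(1-\hat v)=n\{1+O_{\mathbb P}(k^{-1/2})\}$. The conditional mean of $B$ is therefore

$$
\mu=n\hat u-m-\sqrt m\,Z_1+o_{\mathbb P}(\sqrt m).
$$

The conditional variance is at most $\mu=O_{\mathbb P}(m)$, so $Z_2:=(B-\mu)/\sqrt m=O_{\mathbb P}(1)$. Since $K=m+B+O(1)$,

$$
\log\frac K{n\hat u}=\frac{c\,(Z_2-Z_1)}{\sqrt m}+o_{\mathbb P}(m^{-1/2}). \tag{A.9}
$$

*Step 3: CoVaR.* Take $j=k$ for $i=2$, and $j=k+1$ otherwise. With probability tending to one, $K<k$ and (2.2)–(2.3) give

$$
\hat\eta^{(1)}=\frac{K-1}k,\qquad \hat\eta^{(2)}=\frac{K-1/2}k,\qquad \overline F_X\big(\widehat{\mathrm{CoVaR}}\big)=\hat u .
$$

By Lemma A.1, replacing $\hat\gamma$ by $\gamma$ in (2.4) changes the logarithm by $O_{\mathbb P}\big(k^{-1/2}\{\log d_n+\log(1/p)\}\big)$. This is of the form $\Delta$, because $\sqrt p\,\log(1/p)\to0$. Lemma A.1 now gives

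$$
\log\widetilde{\mathrm{CoVaR}}^{(i)}=\log a+2\gamma\log d_n-\gamma\log u_i+\Delta,
$$

where $u_i=K/n$ for $i=1,2$ and $u_3=\hat u$. Subtracting (A.6) and inserting (A.8) and (A.9), we get

$$
L_i=-\gamma\{b(p)-b(q)\}-\frac{\gamma\,\xi_i}{\sqrt m}+\Delta,\qquad
\xi_i=\begin{cases}(1-c)Z_1+cZ_2,& i=1,2,\\ Z_1,& i=3.\end{cases} \tag{A.10}
$$

*Step 4: CoES.* By (2.5), (A.7) and Lemma A.1,

$$
M_i=L_i+O_{\mathbb P}(b(p))+\Delta,\qquad i=1,2,3. \tag{A.11}
$$

Now let $\gamma<1/2$. By (2.3) and (A.2),

$$
\frac{\widehat{\mathrm{CoES}}}{\widehat{\mathrm{CoVaR}}}=\frac n{k^2}\Big(1+\sum_{\ell<m}S_\ell^{-\gamma}\Big)\{1+O_{\mathbb P}(k^{-1/2})\}.
$$

Put

$$
Z_3=m^{-1/2}\sum_{\ell<m}\big\{S_\ell^{-\gamma}-\mathbb E(S_\ell^{-\gamma}\mid\hat u,\hat v)\big\}.
$$

Lemma A.3 and Lemma A.2 with $\theta=2\gamma$ bound its conditional variance, so $Z_3=O_{\mathbb P}(1)$. Using $nm/k^2=1+O(1/m)$, (A.4) and (A.7), we obtain

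$$
M_4=L_3+\frac{(1-\gamma)Z_3}{\sqrt m}+O_{\mathbb P}(b(p))+\Delta. \tag{A.12}
$$

*Step 5: normalization.* By (d) and (e), $\varepsilon_n\to0$ and

$$
\frac{r_n}{\sqrt m}\sim\sqrt p\to0,\qquad r_n\varepsilon_n=\sqrt k\,p^{\alpha+\beta}+p\log d_n\to0 .
$$

Multiplying (A.10) by $r_n$ proves (i). All the $L_i$ and $M_i$ tend to zero in probability, so logarithmic and relative errors are asymptotically equivalent. Hence (A.10)–(A.12) prove (ii).

For (iii), write $p_n,q_n$ for $p,q$ and put $\delta=3\iota/2-1>0$, so that $r_n\asymp n^\delta$. If (2.7) holds, then (i) gives $b(p_n)-b(q_n)=o(n^{-\delta})$. For large $n$ we have $q_n\le p_{2n}$, since $nq_n$ is bounded and $np_{2n}\to\infty$. By monotonicity,

$$
b(p_n)-b(p_{2n})\le b(p_n)-b(q_n)=o(n^{-\delta}).
$$

Summing along $n,2n,4n,\dots$ and using $b(0+)=0$ gives $b(p_n)=o(n^{-\delta})$. This is (2.9). ∎

### A.3 Proof of Theorem 2.2

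Under the added hypothesis, the terms in (A.10)–(A.12) that do not contain $Z_1$, $Z_2$ or $Z_3$ are $o_{\mathbb P}(m^{-1/2})$. It remains to find the limits of these three variables.

In law, $\hat w=\Gamma_m/\Gamma_{j+1}$, where $\Gamma_s$ is the $s$-th partial sum of independent standard exponential variables. Since $m/k\to0$, the central limit theorem gives $Z_1\xrightarrow{d}N(0,1)$.

Now condition on $(\hat u,\hat v)$, which determines $Z_1$. The variable $Z_2$ is a sum of independent centred terms bounded by $m^{-1/2}$. Its conditional variance is $(\mu/m)\{1+o_{\mathbb P}(1)\}$, which tends in probability to $1/c-1$. So Lindeberg's theorem applies, or Chebyshev's inequality if $c=1$.

For $\gamma<1/2$, Lemma A.2 shows that the conditional variance of $Z_3$ tends in probability to

$$
\frac1{1-2\gamma}-\frac1{(1-\gamma)^2}=\frac{\gamma^2}{(1-\gamma)^2(1-2\gamma)}.
$$

The same lemma, with some $\theta\in(2\gamma,1)$, verifies Lyapunov's condition.

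Thus the conditional characteristic functions of $Z_2$ and $Z_3$ converge in probability to those of centred normal laws with these variances. Each of $(Z_1,Z_2)$ and $(Z_1,Z_3)$ therefore converges to a normal vector with independent coordinates. For $i=1,2$, the limiting variance of $\xi_i$ is

$$
(1-c)^2+c^2(1/c-1)=1-c .
$$

Substitution in (A.10)–(A.12) completes the proof. ∎

## References

Adrian, T., and Brunnermeier, M.K. 2016. CoVaR. *American Economic Review*, 106(7), 1705–1741.

Cai, J.J., Einmahl, J.H.J., de Haan, L., and Zhou, C. 2015. Estimation of the marginal expected shortfall: the mean when a related variable is extreme. *Journal of the Royal Statistical Society, Series B*, 77(2), 417–442.

de Haan, L., and Ferreira, A. 2006. *Extreme Value Theory: An Introduction*. Springer.

Girardi, G., and Ergün, A.T. 2013. Systemic risk measurement: multivariate GARCH estimation of CoVaR. *Journal of Banking & Finance*, 37(8), 3169–3180.

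Hill, B.M. 1975. A simple general approach to inference about the tail of a distribution. *Annals of Statistics*, 3(5), 1163–1174.

Kaufmann, E., and Reiss, R.-D. 1992. On conditional distributions of nearest neighbors. *Journal of Multivariate Analysis*, 42(1), 67–76.

Nagaraja, H.N., and David, H.A. 1994. Distribution of the maximum of concomitants of selected order statistics. *Annals of Statistics*, 22(1), 478–494.

Nolde, N., Zhou, C., and Zhou, M. 2022. An extreme value approach to CoVaR estimation. arXiv:2201.00892.

Wang, Z., Liu, Y., and Li, D. 2026. CoVaR under asymptotic independence. arXiv:2602.10484.

Yang, S.S. 1977. General distribution theory of the concomitants of order statistics. *Annals of Statistics*, 5(5), 996–1002.

Zhong, Q. 2026. Estimations of extreme CoVaR and CoES under asymptotic independence. *Statistica Sinica*, doi:10.5705/ss.202026.0029. arXiv:2601.12031.

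Zhong, Q., and Hou, Y. 2025. Nonparametric inference for extreme CoVaR and CoES. arXiv:2511.17180.
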